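# A Modified Secant Form of the BFGS Method with R-Order Greater than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs' method belongs to a class of variants of the BFGS method that use the secant equation $H_{i+1}y_i=\rho_i s_i$. Schnabel showed that Q-superlinear convergence in general requires $\rho_i\to1$, which suggests that the parameter is of no use near a solution. We show that it can change the order of convergence. We give an explicit rule for $\rho_i$ that needs no additional evaluations or stored vectors and preserves positive definiteness and affine invariance. Suppose the Hessian is positive definite and Lipschitz continuous at the minimizer. Then, in $n$ variables, the method converges Q-superlinearly with R-order at least $(n+1)^{1/(6n)}$. This holds locally with unit steps. It holds from any start on twice continuously differentiable convex functions with bounded level sets, using a Wolfe line search that tries the unit step first. On strictly convex quadratics the method terminates finitely without line searches. For $n\ge2$, the BFGS and Biggs methods can have R-order one, and no deterministic method using function values and gradients can guarantee an order above $1+O((\log n)/n)$.

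## 1. Introduction

We consider quasi-Newton methods for minimizing a function $f:R^n\to R$. They take steps

$$x_{i+1}=x_i-\lambda_iH_ig_i,\qquad g_i=\nabla f(x_i),\quad \lambda_i>0, \tag{1.1}$$

where $H_i$ is a symmetric positive definite approximation to the inverse Hessian. With $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$, the updates of interest are

$$H_{i+1}=\Big(I-\frac{s_iy_i^T}{s_i^Ty_i}\Big)H_i\Big(I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\rho_i\frac{s_is_i^T}{s_i^Ty_i}. \tag{1.2}$$

They obey Huang's [9] modified secant equation $H_{i+1}y_i=\rho_is_i$, and preserve positive definiteness when $\rho_i>0$ and $s_i^Ty_i>0$. The choice $\rho_i=1$ is the BFGS update. Biggs [1] and Yuan [23] choose $\rho_i$ by interpolating function values.

We use two step rules. The first is $\lambda_i\equiv1$. The second, which we call the Wolfe search, requires

$$f(x_{i+1})\le f(x_i)+\beta_1g_i^Ts_i,\qquad g_{i+1}^Ts_i\ge\beta_2g_i^Ts_i, \tag{1.3}$$

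with $0<\beta_1<1/2$ and $\beta_1<\beta_2<1$, and takes $\lambda_i=1$ whenever that value is admissible. Our local assumption is the customary one.

**Assumption A.** The function $f$ is twice continuously differentiable on a ball centered at $x_*$, $\nabla f(x_*)=0$, $G=\nabla^2f(x_*)$ is positive definite, and $\|\nabla^2f(x)-G\|\le\ell\|x-x_*\|$ on that ball.

Schnabel [21] extended the local theorem of Broyden, Dennis and Moré [3] and the global theorem of Powell [16] from the BFGS method to Biggs' method. He also proved that $\rho_i\to1$ is in general necessary for Q-superlinear convergence with unit steps. He observed that successful methods of the form (1.2) therefore come to resemble the BFGS method, and that this might count against the whole class. This leaves the question whether any choice of $\rho_i$ gives an essentially faster method.

We answer it affirmatively. Write $B_i=H_i^{-1}$ and

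$$\tau_i=\frac{s_i^TB_is_i}{s_i^Ty_i}=-\lambda_i\frac{s_i^Tg_i}{s_i^Ty_i},\qquad \sigma_i=\frac{y_i^TH_iy_i}{s_i^Ty_i},\qquad \kappa_i=\frac{(1-\tau_i)^2}{\tau_i(1+\tau_i-\tau_i\sigma_i)}. \tag{1.4}$$

The ratios $\tau_i$ and $\sigma_i$ are familiar from self-scaling methods [15]. Our candidate for $\rho_i$ is

$$\bar\rho_i=\begin{cases}\tau_i,& i\equiv0\pmod 3,\\ 2/(1+\sqrt{1-4\kappa_i}),& i\equiv1\pmod 3,\\ 1,& i\equiv2\pmod 3.\end{cases} \tag{1.5}$$

We accept $\rho_i=\bar\rho_i$ if $\lambda_i=1$, the candidate is defined and real, and it satisfies

$$\tfrac12\le\rho_i\le2,\qquad \rho_i+\rho_i^{-1}\le\tau_i+\tau_i^{-1}. \tag{1.6}$$

Otherwise we take $\rho_i=1$, which also satisfies (1.6). We call this the *cyclic method*. If some $g_i=0$, the method stops and later iterates are defined to equal $x_i$.

Our main result holds under Assumption A in the two settings of [21]: unit steps from a good initial pair $(x_0,H_0)$, and the Wolfe search on a twice continuously differentiable convex function with a bounded level set. In both, the cyclic method converges Q-superlinearly, and for every integer $j\ge1$,

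$$\|x_{k+3(n+j)}-x_*\|\le C_j\|x_k-x_*\|^{j+1} \tag{1.7}$$

for all large $k$ divisible by 3. No linear independence of the steps is assumed.

A sequence has R-order at least $p>1$ if its errors are eventually at most $\exp(-cp^i)$ for some $c>0$. Estimate (1.7) gives R-order at least

$$p_n=\max_{j\ge1}\,(j+1)^{1/(3(n+j))}. \tag{1.8}$$

Taking $j=n$ gives $p_n\ge(n+1)^{1/(6n)}$. Taking $j=\lceil n/\ln n\rceil$ gives $\ln p_n\ge(\frac13-o(1))(\ln n)/n$. Thus, for $n\ge2$, accuracy $\epsilon$ costs

$$O\Big(\frac{n}{\log n}\log\log\frac1\epsilon\Big)$$

evaluations, plus a constant that depends on the run. The leading term is optimal up to an absolute factor among deterministic methods using $f$ and $\nabla f$. The BFGS and Biggs methods can need a number of iterations proportional to $\sqrt{\log(1/\epsilon)}$.

For comparison, the explicit local bounds for the BFGS method in [11, 20] have the form $(C/\sqrt i)^i$. Greedy updates reach $\exp(-ci^2)$ using Hessian information [19], and a recent preprint [14] obtains doubly exponential convergence by choosing the curvature pairs specially.

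Orders above one are classical for several other methods. Variable metric methods with exact line searches converge $n$-step quadratically [4], with better orders under a linear independence assumption [22], although their Q-order can be one [12]. Reusing a finite difference Jacobian gives order $1+\Theta((\log n)/n)$ per evaluation [2]. Closest in spirit is Gay's theorem [8] that Broyden's nonsymmetric method is locally $2n$-step quadratically convergent.

Termination on quadratics without line searches is also known for other updates. The symmetric rank one update has it, but can break down or lose definiteness. Davidon [6] and Ji [10] obtain it by changing the vectors used in the update. Our contribution is that the scalar in (1.2) alone yields both termination and an order of the optimal magnitude, with the ordinary pairs $(s_i,y_i)$ and with Powell's global theorem intact.

Section 2 gives the two lower bounds. Section 3 shows that the safeguard (1.6) can replace the condition $\sum|\rho_i-1|<\infty$ of [21]. Section 4 explains (1.5) and proves the main theorems. Section 5 contains concluding remarks.

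## 2. A necessary condition, and a limit on the attainable order

In this section we show that a rule with guaranteed R-order above one must depart from $\rho_i=1$ even on quadratics. We then bound the order of any method.

The methods are affine invariant. Under Assumption A we therefore choose coordinates in which $x_*=0$ and $G=I$, and refer the ball and $\ell$ to these coordinates. Unsubscripted norms are Euclidean. Put

$$u_i=s_i/\|s_i\|,\qquad P_i=I-u_iu_i^T,\qquad E_i=H_i-I,\qquad \varepsilon_i=\rho_i-1,$$

$$a_i=u_i^TE_iu_i,\qquad b_i=u_i^TB_iu_i,\qquad v_i=P_iE_iu_i,\qquad w_i=-H_{i+1}g_{i+1}/\|s_i\|.$$

Then $u_{i+1}=w_i/\|w_i\|$. When $x_i$ and $x_{i+1}$ lie in the ball,

$$\delta_i:=\|y_i-s_i\|/\|s_i\|\le\ell\max\{\|x_i\|,\|x_{i+1}\|\}. \tag{2.1}$$

If $y_i=s_i$ and $\lambda_i=1$, then $\tau_i=b_i$, $\sigma_i=1+a_i$, and $E_{i+1}$ and $w_i$ equal

$$\begin{aligned}\hat E_i&=P_iE_iP_i+\varepsilon_iu_iu_i^T,\\ \hat w_i&=-(I+\hat E_i)(u_i-B_iu_i)=-b_iv_i-\rho_i(1-b_i)u_i.\end{aligned} \tag{2.2}$$

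The last equality follows from $P_iH_iP_iB_iu_i=P_iH_i(B_iu_i-b_iu_i)=-b_iv_i$. For general $f$, we take (2.2) as the definition of $\hat E_i$ and $\hat w_i$.

The rules of Biggs and Yuan give $\rho_i=1$ on a quadratic, so the following example applies to them. It is a case of the two-variable iteration studied by Powell [17].

**Theorem 2.1.** *Let $n\ge2$, $f(x)=\frac12\|x\|^2$ and $\lambda_i=\rho_i=1$. There are pairs $(x_0,H_0)$ arbitrarily close to $(0,I)$ for which $\|x_i\|\ge\exp(-C(i+1)^2)$ for some $C$ and all $i$.*

**Proof.** Take $E_0=e_0q_0q_0^T$ with $0<e_0\le1$ and $\|q_0\|=1$. Choose $x_0\ne0$ so that $|u_0^Tq_0|=1/\sqrt2$. Suppose $E_i=e_iq_iq_i^T$ and $|u_i^Tq_i|=\sin\theta_i$, with $0<\theta_i<\pi/2$. Then

$$1-b_i=\frac{e_i\sin^2\theta_i}{1+e_i},\qquad \|v_i\|=e_i\sin\theta_i\cos\theta_i.$$

By (2.2), the same form holds at step $i+1$, with $q_{i+1}=P_iq_i/\cos\theta_i$ and

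$$e_{i+1}=e_i\cos^2\theta_i,\qquad \tan\theta_{i+1}\tan\theta_i=1+e_{i+1}.$$

Hence $\tan\theta_{i+2}/\tan\theta_i=(1+e_{i+2})/(1+e_{i+1})$. These factors are at most one, and their product over all $i$ is at least $1/2$. Since $\tan\theta_0=1$ and $\tan\theta_1=1+e_1$, every $\tan\theta_i$ lies in $[1/2,2]$.

It follows that $e_i\ge5^{-i}e_0$ and $\|s_{i+1}\|/\|s_i\|\ge1-b_i\ge e_i/10$. Finally, $\|x_i\|\ge\|s_i\|/2$. ∎

For small $e_0$ the Wolfe search accepts all these unit steps, so the example covers both step rules.

The next bound serves as a benchmark. Its proof repeats the chain construction of Nemirovsky and Yudin [13] on shrinking balls.

**Theorem 2.2.** *Let $n\ge2$ and $d=\lfloor n/2\rfloor$. Consider a deterministic method that chooses each evaluation point $x_i$ from the earlier values of $f$ and $\nabla f$. There is a strongly convex $f$ with Lipschitz Hessian for which*

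$$\|x_i-x_*\|\ge\exp\big(-C(d+2)^{i/d}\big)$$

*for some $C$ and all $i$. Thus any guaranteed R-order $p$ satisfies $\ln p\le(2+o(1))(\ln n)/n$.*

**Proof.** Fix a small $h_0>0$, and set $h_{j+1}=h_j^{d+2}$. We construct smooth functions $f_j$ with $\|\nabla^2f_j-I\|\le1/2$, starting from $f_0=\frac12\|x\|^2$. The function $f_j$ will have minimizer $c_j$ and will be quadratic, with Hessian $G_j$, on the ball of radius $h_j$ about $c_j$. The first $jd$ evaluation points will be at distance at least $2h_j$ from $c_j$.

Let $\chi$ be a smooth function that equals one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$. Write $\xi=G_j^{1/2}(x-c_j)$ and define

$$f_{j+1}(x)=f_j(x)-\chi\Big(\frac{x-c_j}{h_j}\Big)\Big[h_j^2\,q_1^T\xi+h_j\sum_{l=1}^{d-1}(q_l^T\xi)(q_{l+1}^T\xi)\Big].$$

The unit vectors $q_l$ are chosen during the next $d$ evaluations. When the $l$-th point $\xi_l$ is requested, choose $q_l$ orthogonal to $q_1,\dots,q_{l-1}$ and to $\xi_1,\dots,\xi_l$. This is possible because $2l-1<n$. The value and gradient at $\xi_l$ depend only on $q_1,\dots,q_l$, so the answers are consistent. Answers from earlier stages do not change.

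The added term has Hessian $O(h_j)$, so the Hessian bound persists if $h_0$ is small. Let $T=\sum_l(q_lq_{l+1}^T+q_{l+1}q_l^T)$. The new minimizer has $\xi=h_j^2(I-h_jT)^{-1}q_1$. The Neumann series gives $\|\xi\|\le2h_j^2$ and $q_d^T\xi\ge h_j^{d+1}$, whereas $q_d^T\xi_l=0$ for every $l$. For small $h_0$, all evaluation points so far are therefore at distance at least $2h_{j+1}$ from $c_{j+1}$. The new ball lies in the inner half of the old one, which completes the induction.

The third derivatives of the added terms are uniformly bounded and supported on disjoint annuli. Hence $f=\lim f_j$ has a Lipschitz Hessian. It agrees with all the answers, and its minimizer lies in all the balls. Thus $\|x_i-x_*\|\ge h_j=h_0^{(d+2)^j}$ whenever $i<jd$. ∎

## 3. A sufficient condition for Q-superlinear convergence

Our $\rho_i-1$ depends on the error in $H_i$, so its summability is not known in advance. We use instead the quantity

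$$\Psi_i=\operatorname{tr}H_i+\operatorname{tr}B_i\ge2n.$$

Trace arguments of this kind go back to Powell [16] and Ritter [18]; see also [5]. Condition (1.6) ensures that $\Psi_i$ cannot increase on a quadratic.

**Lemma 3.1.** *There is an absolute constant $C_0$ such that, if $\delta_i\le1/2$ and $\rho_i\in[1/2,2]$, then*

$$\Psi_{i+1}\le\Psi_i-\frac{\|P_iB_iu_i\|^2}{b_i}-\big(\tau_i+\tau_i^{-1}-\rho_i-\rho_i^{-1}\big)+C_0\delta_i\max\{\|H_i\|,\|B_i\|\}. \tag{3.1}$$

**Proof.** Drop the index and put $\Lambda=\max\{\|H\|,\|B\|\}\ge1$. Update (1.2) is the BFGS update for the pair $(s,y/\rho)$. Therefore

$$\operatorname{tr}B_+-\operatorname{tr}B=-\frac{\|Bu\|^2}{b}+\frac{\|y\|^2}{\rho\,s^Ty}=-b-\frac{\|PBu\|^2}{b}+\frac1\rho+O(\delta),$$

$$\operatorname{tr}H_+-\operatorname{tr}H=\frac{-2s^THy+(\sigma+\rho)\|s\|^2}{s^Ty}=-u^THu+\rho+O(\delta\Lambda).$$

Add these, and use $u^THu\ge1/b$ and $b+b^{-1}=\tau+\tau^{-1}+O(\delta\Lambda)$. ∎

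Condition (1.6) places either $\rho_i$ or $1/\rho_i$ between $1$ and $\tau_i$. Since $\rho_i\le2$, it implies

$$|\rho_i-1|\le2|\tau_i-1|. \tag{3.2}$$

**Theorem 3.2.** *Consider an infinite run of (1.1)–(1.2) with $H_0$ positive definite, $s_i^Ty_i>0$ and $\sum\delta_i<\infty$. Suppose (1.6) always holds, and $\rho_i=1$ whenever $\lambda_i\ne1$ or $i\equiv2\pmod3$. Then $H_i$ and $B_i$ are bounded, $\rho_i,\tau_i,\sigma_i\to1$, and*

$$(B_i-I)u_i\to0. \tag{3.3}$$

**Proof.** Lemma 3.1 gives $\Psi_{i+1}\le(1+C_0\delta_i)\Psi_i$ for large $i$, which proves boundedness. Summing (3.1) now shows that

$$P_iB_iu_i\to0,\qquad \tau_i+\tau_i^{-1}-\rho_i-\rho_i^{-1}\to0.$$

Also $\tau_i-b_i\to0$. Hence, along any subsequence on which $\rho_i\to1$, we have $\tau_i\to1$ and (3.3). This applies to the residue class $i\equiv2$.

Now let $i$ run through a residue class for which $(B_{i+1}-I)u_{i+1}\to0$. We show that $\rho_i\to1$ along it. Only indices with $\lambda_i=1$ need attention. Since $\rho_iB_{i+1}s_i=y_i$,

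$$\rho_iu_i^TB_{i+1}u_{i+1}=u_i^Tu_{i+1}+o(1)=u_i^TB_{i+1}u_{i+1}+o(1).$$

The vector $g_{i+1}=y_i-B_is_i$ has norm $O(\|s_i\|)$ and is parallel to $B_{i+1}u_{i+1}$, whose norm is bounded away from zero. Consequently

$$(\rho_i-1)(1-\tau_i)=(\rho_i-1)\frac{s_i^Tg_{i+1}}{s_i^Ty_i}\to0,$$

and (3.2) gives $\rho_i\to1$.

Apply this argument first to $i\equiv1$ and then to $i\equiv0$. This proves (3.3) for the whole sequence. Finally, $E_iu_i=-H_i(B_i-I)u_i\to0$, so $\sigma_i\to1$. ∎

Equation (3.3) is the Dennis–Moré condition [7]. Under Assumption A, if $x_i\to x_*$ and (3.3) holds, then the unit step eventually satisfies (1.3), and convergence with unit steps is Q-superlinear.

We also record when the safeguard is inactive:

$$\text{if }\lambda_i=1\text{ and }|\tau_i-1|,\ |\sigma_i-1|\le\tfrac1{10},\text{ then }\bar\rho_i\text{ is accepted.} \tag{3.4}$$

Only $i\equiv1$ needs checking. In that case $0\le\kappa_i\le\frac54(1-\tau_i)^2$ and $\bar\rho_i=1+\kappa_i\bar\rho_i^2$. Hence

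$$1\le\bar\rho_i\le1+4\kappa_i\le1+|1-\tau_i|\le\max\{\tau_i,1/\tau_i\}.$$

## 4. The R-order of the cyclic method

We first describe how one step on a quadratic changes the characteristic polynomial of $E_i$. Define

$$\mu_i(z)=u_i^T(E_i-zI)^{-1}u_i,\qquad M_i(z)=\hat w_i^T(\hat E_i-zI)^{-1}\hat w_i.$$

**Lemma 4.1.** *For nonreal $z$, and for $z=-1$,*

$$\det(\hat E_i-zI)=(\varepsilon_i-z)\,\mu_i(z)\det(E_i-zI), \tag{4.1}$$

$$M_i(z)=b_i^2\Big(a_i-z-\frac1{\mu_i(z)}\Big)+\frac{\rho_i^2(1-b_i)^2}{\varepsilon_i-z}. \tag{4.2}$$

**Proof.** Relative to the splitting $\operatorname{span}(u_i)\oplus u_i^\perp$,

$$E_i=\begin{pmatrix}a_i&v_i^T\\ v_i&S\end{pmatrix},\qquad \hat E_i=\begin{pmatrix}\varepsilon_i&0\\0&S\end{pmatrix}.$$

The Schur complement formulas give

$$\det(S-zI)=\mu_i(z)\det(E_i-zI),\qquad v_i^T(S-zI)^{-1}v_i=a_i-z-1/\mu_i(z).$$

Now use (2.2). ∎

The rule (1.5) can be motivated as follows; the proofs do not rely on this discussion. On a quadratic with unit steps, $\mu_{i+1}$ is a positive multiple of $M_i$. Suppose $\rho_i$ is chosen so that $M_i(0)=0$. By (4.1), a BFGS update at the next step then leaves an error matrix with two independent null vectors. Some combination of them is orthogonal to the current gradient, and that direction drops out of the iteration permanently. The required equation is

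$$b_i^2\big(a_i-1/\mu_i(0)\big)(\rho_i-1)+\rho_i^2(1-b_i)^2=0. \tag{4.3}$$

Immediately after a BFGS update, $E_i$ is singular and typically $1/\mu_i(0)=0$. Equation (4.3) then involves only known quantities. However, $a_i$ is proportional to the denominator of the symmetric rank one update and may vanish, so there need not be a root near one.

A preparatory step with $\rho_i=\tau_i$ removes this difficulty. It gives $M_i(0)=M_i(-1)$, that is, $\mu_{i+1}(0)=\tau_{i+1}$. At step $i+1$ the first bracket in (4.3) is then known and close to $-1$. The equation becomes $\kappa\rho^2=\rho-1$, whose root near one is the second line of (1.5).

For example, take $f=\frac12\|x\|^2$, $H_0=\operatorname{diag}(1,6/5)$ and $x_0=(1,1)^T$. Then $\rho_0=55/61$, $\kappa_1=2/7381$, $H_3=I$ and $x_4=0$.

For general $f$ there are no exact null vectors. We therefore evaluate the identities at $z=t\sqrt{-1}$, where $t$ bounds the departure from a quadratic. For a real symmetric $A$ and a real vector $w$, the matrix $R=(A-zI)^{-1}$ satisfies

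$$\|R\|\le1/t,\qquad \operatorname{Im}(w^TRw)=t\|Rw\|^2. \tag{4.4}$$

These relations make the identities stable under errors of size $t$.

**Lemma 4.2.** *Let $z=t\sqrt{-1}$ with $t>0$. Let $A,\hat A$ be real symmetric matrices and $w,\hat w$ real vectors such that*

$$\operatorname{rank}(A-\hat A)\le3,\qquad \|A-\hat A\|\le Lt,\qquad \|w-\hat w\|\le Lt.$$

*Put $M=\hat w^T(\hat A-zI)^{-1}\hat w$. Then, with $C$ depending only on $L$,*

$$|\det(A-zI)|\le C|\det(\hat A-zI)|,\qquad |w^T(A-zI)^{-1}w-M|\le C(\operatorname{Im}M+t).$$

**Proof.** Let $R,\hat R$ be the two inverses and $\Delta=A-\hat A$. The ratio of the determinants is $\det(I+\hat R\Delta)$, which has modulus at most $(1+L)^3$.

Put $N=\|\hat R\hat w\|$. The identity $R=\hat R-R\Delta\hat R$ gives $\|R\hat w\|\le(1+L)N$. It follows that

$$|\hat w^T(R-\hat R)\hat w|\le L(1+L)tN^2,\qquad |w^TRw-\hat w^TR\hat w|\le2L(1+L)tN+L^2t.$$

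Since $2N\le1+N^2$ and $tN^2=\operatorname{Im}M$, the result follows. ∎

Define

$$D_i(t)=\det(E_i^2+t^2I)^{1/2}=|\det(E_i-t\sqrt{-1}\,I)|.$$

The next lemma is the main estimate. Each cycle multiplies $\|g_i\|D_i(t)$ by $O(t)$. Since $D_i(t)\ge t^n$, the determinant can absorb only $n$ such factors, and all further ones must reduce the gradient.

**Lemma 4.3.** *For each $\Lambda\ge2$ there is a constant $K$, independent of $n$, with the following property. Let $3\mid k$, $0<t\le1/2$ and $g_{k+3}\neq0$. Suppose that for $i=k,k+1,k+2$ the cyclic method has $\lambda_i=1$, accepts $\bar\rho_i$, and has $\delta_i\le t$. Suppose also that $\|H_i\|,\|B_i\|\le\Lambda$ for $k\le i\le k+3$. Then*

$$\|g_{k+3}\|\,D_{k+3}(t)\le Kt\,\|g_k\|\,D_k(t). \tag{4.5}$$

**Proof.** Take $k=0$, and write $z=t\sqrt{-1}$, $\mu_i=\mu_i(z)$ and $D_i=D_i(t)$. All constants depend only on $\Lambda$.

*Estimates for each step.* Let $i\in\{0,1,2\}$. Since $g_{i+1}=y_i-B_is_i$,

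$$g_{i+1}/\|s_i\|=u_i-B_iu_i+O(t)=B_iE_iu_i+O(t).$$

Comparing (1.2) and (1.4) with their values for $y_i=s_i$ gives

$$\tau_i=b_i+O(t),\quad \sigma_i=1+a_i+O(t),\quad E_{i+1}=\hat E_i+O(t),\quad w_i=\hat w_i+O(t). \tag{4.6}$$

Set $\nu_i=\|w_i\|+t$. The formula for $g_{i+1}$ gives

$$\nu_i\le C,\qquad \|g_{i+1}\|\le C\nu_i\|g_i\|,\qquad \|E_iu_i\|\le C\nu_i,\qquad |\varepsilon_i-z|\le C\nu_i. \tag{4.7}$$

For the last inequality we used (3.2) and $1-b_i=u_i^TB_iE_iu_i$.

By Cauchy–Schwarz, $1\le\|(E_i-zI)^{-1}u_i\|\,\|(E_i-zI)u_i\|$. Together with (4.4) and (4.7), this yields

$$t\le1/|\mu_i|,\qquad t\le C\nu_i^2\operatorname{Im}\mu_i. \tag{4.8}$$

The range of $E_{i+1}-\hat E_i$ lies in $\operatorname{span}\{s_i,H_is_i,H_iy_i\}$, so Lemma 4.2 applies. With (4.1), it gives

$$D_{i+1}\le C|\varepsilon_i-z|\,|\mu_i|\,D_i. \tag{4.9}$$

For every real $\gamma$ we have $\operatorname{Im}M_i(z)\le|M_i(z)-\gamma|$. Thus, for $i=0,1$, the same lemma gives

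$$\big|\,\|w_i\|^2\mu_{i+1}-\gamma\,\big|\le C\big(|M_i(z)-\gamma|+t\big). \tag{4.10}$$

*The first step.* Here $\rho_0=b_0+O(t)$, so $\rho_0(1-b_0)=-b_0\varepsilon_0+O(t)$. Squaring, and using $|\varepsilon_0|,t\le|\varepsilon_0-z|$, we obtain

$$\rho_0^2(1-b_0)^2=b_0^2\varepsilon_0(\varepsilon_0-z)+O(t|\varepsilon_0-z|).$$

Formula (4.2), evaluated at $z$ and at $-1$, now gives

$$M_0(z)=b_0^2(a_0+\varepsilon_0)-b_0^2/\mu_0+O(t),$$

$$M_0(-1)=b_0^2(a_0+1)-b_0+\rho_0(1-b_0)^2=b_0^2(a_0+\varepsilon_0)+O(t).$$

On the other hand, (4.6) and $\|(I+\hat E_0)^{-1}\|\le\Lambda$ imply

$$M_0(-1)=w_0^TB_1w_0+O(t)=\|w_0\|^2b_1+O(t).$$

Apply (4.10) with $\gamma=\|w_0\|^2b_1$. Since $t\le1/|\mu_0|$, we get $\|w_0\|^2|\mu_1-b_1|\le C/|\mu_0|$. Also $t^2|\mu_1-b_1|\le Ct\le C/|\mu_0|$. Therefore

$$\nu_0^2\,|\mu_0|\,|\mu_1-b_1|\le C. \tag{4.11}$$

*The second step.* The equation $\kappa_1\rho_1^2=\varepsilon_1$ reads

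$$\rho_1^2(1-\tau_1)^2=\varepsilon_1\tau_1(1+\tau_1-\tau_1\sigma_1).$$

By (4.6), it follows that

$$\rho_1^2(1-b_1)^2=(\varepsilon_1-z)\,b_1(1-a_1b_1)+O(t).$$

When this is substituted into (4.2), the terms containing $a_1$ cancel. Since $|\varepsilon_1-z|\le C$, we are left with

$$M_1(z)=b_1\frac{\mu_1-b_1}{\mu_1}+O\Big(\frac{t}{|\varepsilon_1-z|}\Big).$$

Inequality (4.10) with $\gamma=0$, together with $t^2|\mu_2|\le t$, gives $\nu_1^2|\mu_2|\le C(|M_1(z)|+t)$. Hence

$$\nu_1^2\,|\varepsilon_1-z|\,|\mu_1|\,|\mu_2|\le C\big(\nu_1|\mu_1-b_1|+t|\mu_1|\big).$$

Because $b_1$ is real, (4.8) gives $t\le C\nu_1^2|\mu_1-b_1|$. Thus

$$t|\mu_1|\le t|\mu_1-b_1|+\Lambda t\le C\nu_1|\mu_1-b_1|,$$

and we conclude that

$$\nu_1\,|\varepsilon_1-z|\,|\mu_1|\,|\mu_2|\le C|\mu_1-b_1|. \tag{4.12}$$

*The third step.* Here $\varepsilon_2=0$, so $|\varepsilon_2-z|=t$. Multiply the three inequalities (4.9), and use (4.7), (4.12) and (4.11) in turn:

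$$\frac{D_3}{D_0}\le Ct\,\nu_0|\mu_0|\,|\varepsilon_1-z|\,|\mu_1|\,|\mu_2|\le Ct\,\frac{\nu_0|\mu_0|\,|\mu_1-b_1|}{\nu_1}\le\frac{Ct}{\nu_0\nu_1}.$$

By (4.7), $\|g_3\|\le C\nu_0\nu_1\|g_0\|$. This proves (4.5). ∎

If the hypotheses hold for $m$ consecutive cycles with the same $t$ and $\Lambda$, then $D_{k+3m}(t)\ge t^n$ gives

$$\|g_{k+3m}\|\le(Kt)^m\,t^{-n}D_k(t)\,\|g_k\|. \tag{4.13}$$

This also holds, trivially, if the method stops during those cycles.

We can now prove the local theorem. Its constants do not depend on the dimension.

**Theorem 4.4.** *There are absolute constants $c,K>0$ with the following property. Let Assumption A hold, in coordinates with $x_*=0$ and $G=I$. Let $x_0$ lie in its ball, let $H_0$ be symmetric, and suppose*

$$\ell\|x_0\|\le c,\qquad \|H_0-I\|_F\le c.$$

*Then the cyclic method with $\lambda_i\equiv1$ is well defined, and it terminates at $x_*$ or converges to $x_*$ Q-superlinearly. If $3\mid k$, $x_k\ne0$, $m\ge0$, $0<t\le1/2$ and $t\ge\ell\|x_k\|$, then*

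$$\|x_{k+3m}\|\le2(Kt)^m\det(I+t^{-2}E_k^2)^{1/2}\,\|x_k\|. \tag{4.14}$$

*In particular, for every $j\ge1$,*

$$\|x_{k+3(n+j)}\|\le2K^{n+j}\ell^{\,j}\|x_k\|^{j+1}, \tag{4.15}$$

*and the R-order is at least $p_n$. If $f$ is quadratic, then $x_{3n+3}=x_*$.*

**Proof.** We show by induction that $H_i$ is positive definite, $\Psi_i\le2n+10^{-5}$ and $\|x_i\|\le2^{-i}\|x_0\|$. For small $c$, this holds initially because $\Psi_0\le2n+2c^2$.

The quantity $\Psi_i-2n$ is the sum of $(h-1)^2/h$ over the eigenvalues $h$ of $H_i$. The induction hypothesis therefore gives $\|E_i\|\le1/100$. Since $\|g_i-x_i\|\le\frac12\ell\|x_i\|^2$,

$$\|x_{i+1}\|\le(\|E_i\|+c)\|x_i\|\le\tfrac12\|x_i\|.$$

By (2.1), $\delta_i\le2^{-i}c$. For small $c$, it follows that $s_i^Ty_i>0$ and that (3.4) applies. Summing (3.1) gives $\Psi_{i+1}\le2n+2c^2+4C_0c$, which closes the induction when $c$ is small enough.

Theorem 3.2 now gives Q-superlinear convergence. Lemma 4.3 applies with $\Lambda=2$ to every cycle from $k$ onward. Since $\|g_i-x_i\|\le\frac c2\|x_i\|$, (4.13) implies (4.14).

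Because $\|E_k\|\le1/100$ and $t\le1/2$, we have $D_k(t)\le1$. Taking $m=n+j$ and $t=\ell\|x_k\|$ gives (4.15) when $\ell>0$. When $\ell=0$, let $t\to0$; the case $k=0$, $j=1$ gives termination.

Finally, write (4.15) as $\|x_{k+3(n+j)}\|\le C_j\|x_k\|^{j+1}$ with $C_j>0$. Choose $k$ divisible by 3 such that $C_j^{1/j}\|x_k\|\le1/2$. Then

$$C_j^{1/j}\|x_{k+3q(n+j)}\|\le2^{-(j+1)^q},\qquad q=0,1,\dots.$$

The errors decrease monotonically, so the R-order is at least $(j+1)^{1/(3(n+j))}$. ∎

Estimate (4.14) depends on the spectrum of $E_k$ and not otherwise on $n$. For example, if $E_k$ has rank $r$, then (4.15) holds at that $k$ with $r$ in place of $n$.

For the global theorem we use two known results.

1. Suppose $f$ is convex and twice continuously differentiable, its initial level set is bounded, $H_0$ is positive definite, and the $\rho_i$ lie in a compact subset of $(0,\infty)$. Then (1.1)–(1.3) give $f(x_i)\to\min f$. This is Powell's theorem [16], as extended in [21, Theorem 3.3].

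2. Suppose BFGS updates are applied to a positive definite matrix, with pairs satisfying $s^Ty\ge c_1\|s\|^2$ and $\|y\|^2\le c_2\,s^Ty$ for fixed $c_1,c_2>0$. Then there is $\beta>0$ such that, for every $k$, at least half of the first $k$ steps satisfy $s^TBs\ge\beta\|s\|\|Bs\|$. This is due to Byrd and Nocedal [5, Theorem 2.1].

**Theorem 4.5.** *Let $f:R^n\to R$ be convex and twice continuously differentiable, let $\{x:f(x)\le f(x_0)\}$ be bounded, and let Assumption A hold. Apply the cyclic method with the Wolfe search and any symmetric positive definite $H_0$. Then either the method terminates at $x_*$, or $\lambda_i=1$ for all large $i$ and $x_i\to x_*$ Q-superlinearly. Estimate (1.7) holds, and the R-order is at least $p_n$.*

*If $f$ is a strictly convex quadratic, the method terminates from every $x_0$ and every symmetric positive definite $H_0$, with either the Wolfe search or $\lambda_i\equiv1$.*

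**Proof.** Suppose the run is infinite. By convexity and Assumption A, $x_*$ is the only minimizer, so the first cited result gives $x_i\to x_*$.

From some index onward, the pairs $(s_i,y_i/\rho_i)$ satisfy the hypotheses of the second result. At each step with $s_i^TB_is_i\ge\beta\|s_i\|\|B_is_i\|$, conditions (1.3) decrease $f$ by at least a fixed multiple of $\|g_i\|^2$. Near $x_*$, this is at least a fixed fraction of $f(x_i)-f(x_*)$. The other steps do not increase $f$. Convergence is therefore R-linear, and (2.1) gives $\sum\delta_i<\infty$.

By Theorem 3.2, $\|H_i\|$ and $\|B_i\|$ are bounded by some $\Lambda\ge2$, and (3.3) holds. Hence $\lambda_i=1$ eventually, and convergence is Q-superlinear. Since $\tau_i,\sigma_i\to1$, (3.4) shows that every candidate is eventually accepted.

We may take $\ell>0$. For large $k$ divisible by 3, the number $t=\ell\|x_k\|$ is at most $1/2$ and bounds $\delta_i$ for all $i\ge k$. Also $D_k(t)\le(\Lambda+1)^n$. Inequality (4.13) with $m=n+j$ now gives (1.7), because $\|g_i\|/\|x_i\|\to1$. The R-order follows as in Theorem 4.4.

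If $f$ is a strictly convex quadratic, then $\delta_i=0$ for all $i$. Theorem 3.2 thus applies to an infinite run under either step rule. As above, (4.13) holds for large $k$ divisible by 3, now for every $t\in(0,1/2]$. Taking $m=n+1$ and letting $t\to0$ gives $g_{k+3n+3}=0$, a contradiction. ∎

## 5. Summary and concluding remarks

The parameter in the modified secant equation can improve the order of the BFGS method. Under the assumptions that Schnabel used for Biggs' method, the cyclic method keeps local and global Q-superlinear convergence. It also converges doubly exponentially and terminates on strictly convex quadratics. Its parameter tends to one, as his necessary condition requires. That condition therefore does not force a method to converge at the BFGS rate.

The gain has a different source from the one Biggs had in mind. His parameter corrects for the departure of $f$ from a quadratic. In the example of Theorem 2.1 there is no such departure, and the rate is limited by the slow decay of the error in $H_i$. The cyclic rule uses the parameter to remove that error, and it needs no function values.

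Our results concern exact arithmetic, and we have made no numerical comparison. They do not decide whether Biggs' cubic model helps far from the solution. Since $p_n$ is close to one for large $n$, the improvement may appear only at high accuracy or when the error matrix has few significant eigenvalues. Finally, the logarithm of the best order that a deterministic rule in (1.2) can guarantee lies between $(\frac13-o(1))(\ln n)/n$ and $(2+o(1))(\ln n)/n$. We have not determined the constant.
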